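# Approximating Small-State Moore-Bellman-Ford-like Algorithms with Near-Linear Work

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Moore-Bellman-Ford-like (MBF-like)* algorithm, every node of a weighted graph repeatedly sends its state to its neighbors, merges what it receives, and filters the result. On a graph with $n$ nodes and $m$ edges, $h$ iterations take about $mh$ operations on states. Friedrichs and Lenzen, who introduced this class, approximate the fixpoint of the iteration with polylogarithmic depth and $m^{1+\delta}$ such operations, for any constant $\delta>0$. The polynomial overhead stems from hop sets.

We remove this overhead and handle every $h$. Our result covers all MBF-like algorithms over the min-plus semiring whose filtered states consist of at most $b$ bits, or of at most $b$ retained entries. On undirected graphs with a polynomially bounded weight ratio, we compute with high probability the outcome of $h$ iterations, up to a factor of $1+\varepsilon$ in both the distances and the hop limit. This takes $mb\operatorname{poly}(\varepsilon^{-1}\log n)$ work and $\operatorname{poly}(\varepsilon^{-1}\log n)$ depth, where an operation on states counts as one step. The filter is used as a black box.

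We further show that (1) the same work bound holds sequentially on directed graphs, (2) on undirected graphs without a hop limit, the output can be made an exact fixpoint for the weights scaled by $1+\varepsilon$, and (3) single-source reachability under a constant number of additive budgets, each of which may be exceeded by a factor of $1+\varepsilon$, takes deterministic time $\operatorname{poly}(1/\varepsilon)(m+n\log n)$ on directed graphs with non-negative weights.

## 1 Introduction

Many distance computations follow the pattern of the Moore-Bellman-Ford algorithm while storing more than one number per node. A node may keep its closest sources, a least-element list, or another summary of its surroundings. Friedrichs and Lenzen [12] gave this pattern an algebraic form. Node states belong to a semimodule, an iteration multiplies the state vector by the adjacency matrix $A$, and a filter $r$ keeps each state small. After $h$ iterations, the initial vector $x$ has become $r^VA^hx$, where $r^V$ applies the filter at every node.

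The filter makes one iteration cheap, but it does not reduce the number of iterations. For the fixpoint, Friedrichs and Lenzen address this with an oracle of polylogarithmic depth. It rests on Cohen's hop sets [11] and inherits their $m^{1+\delta}$ work. Better hop sets offer limited help: with $n^{1+o(1)}$ edges and stretch $1+\varepsilon$, their hop bound cannot be $\operatorname{poly}(\varepsilon^{-1}\log n)$ in general [1].

Near-linear work at polylogarithmic depth has since been reached for individual problems, notably approximate shortest paths [2, 18, 21] and tree embeddings [17]. These results rely on continuous optimization, which subtracts and averages numbers. Neither operation is available for general states. This leaves the question of whether small states alone suffice to evaluate an MBF-like algorithm at roughly the cost of a single iteration. We show that they do, up to approximation.

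**Our Contribution.** Write $\tilde O_\varepsilon(f)$ for $f\cdot\operatorname{poly}(\varepsilon^{-1}\log n)$. We measure states by their *breadth*, the number of terms needed to reproduce any sum of them. States of $b$ bits have breadth at most $b$, as do distance maps of which the filter retains at most $b$ entries (Section 2).

Our main result, Theorem 5.1, concerns any MBF-like algorithm over the min-plus semiring whose initial states have breadth at most $b$. On an undirected graph with a polynomially bounded weight ratio, and for any $h$, we compute with high probability $r^V\tilde Ax$ for some matrix $\tilde A$ with

$$A^{\lfloor(1+\varepsilon)h\rfloor}\;\le\;\tilde A\;\le\;(1+\varepsilon)\cdot A^h\qquad\text{entrywise.}$$

Counting an operation on states as one step, this takes $\tilde O_\varepsilon(mb)$ work and $\tilde O_\varepsilon(1)$ depth. On directed graphs, it takes $\tilde O_\varepsilon(mb)$ sequential time.

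The first part of the paper develops two reductions.

- Section 3 aggregates states of small breadth over an approximate ball around every node. In parallel, it uses $\tilde O_\varepsilon(1)$ approximate shortest-path computations.
- Section 4 reduces balls defined by a constant number of budgets, such as weight and hop count, to ordinary balls.

The second part draws the consequences.

- Section 5 proves the main result.
- Section 6 enforces the subtractive triangle inequality. It assumes an undirected graph, no hop limit, and a breadth bound on all states.
- Section 7 treats examples. Among them is a deterministic near-linear time $(1+\varepsilon,1+\varepsilon)$-approximation of restricted shortest paths in directed graphs with polynomially bounded weight ratio.

In one respect, the oracle of [12] offers more than ours. It evaluates all queries on one fixed metric, whereas our $\tilde A$ depends on the query and need not be symmetric. Their analysis of tree embeddings therefore does not carry over.

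**Our Approach.** Think of every node as a source that explores the graph until other sources make its information redundant. If states are small, few sources should get to visit any one node. The difficulty is to discover where each source has to go without following it edge by edge.

Low-diameter clusters let a search take long strides. However, the detour through a cluster is a logarithmic factor longer than the progress made. We therefore use clusters only to decide *where* a source may travel. After every stride, we measure its distances afresh inside the region it has been granted, so the errors of successive strides do not add up.

An error also arises whenever a cluster replaces one source by others. We control it with random levels and level-dependent penalties, an additive variant of the device used in [12]. A source can only be replaced by sources of higher level, and the difference in penalties pays for the replacement. Small breadth guarantees that few sources survive in each cluster.

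A hop limit adds a second budget. A shortest path for a linear combination of the two costs may exceed one of the budgets by far. Over a short piece of a path, however, the excess is small, and the combination used for the next piece can push against it. A table indexed by rounded budgets tries all these choices simultaneously.

### 1.1 Related Work

**Hop Sets.** Hop sets [11] accelerate all MBF-like algorithms at once, because they do not depend on the states. Abboud, Bodwin, and Pettie [1] prove the size–hop trade-off mentioned above. For exact distances, even additional vertices cannot give almost linear size together with a subpolynomial hop bound [6]. We avoid these barriers by letting the states determine which distances are computed.

**Parallel Distance Computations.** Li [18] and Andoni, Stein, and Zhong [2] approximate undirected shortest paths with near-linear work and polylogarithmic depth. Rozhoň et al. [21] do so deterministically. Becker, Emek, and Lenzen [4] derive low-diameter decompositions from approximate distances, and Kyng, Probst Gutenberg, and Rieder [17] obtain tree embeddings of optimal stretch. Rozhoň et al. [22] restore the subtractive triangle inequality for single-source distances; Section 6 transfers their scaling argument to semimodules. These reductions concern specific problems, and we know of none that accepts an arbitrary filter.

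**Pruned Searches.** Pruned runs of Dijkstra's algorithm underlie least-element lists [10] and distance oracles [23]. Blelloch et al. [8] compute the former in batches of doubling size. Our bound on the number of surviving sources is the standard sampling argument of Haussler and Welzl [15] and Clarkson [9].

**Paths with Several Budgets.** Lagrangian relaxation [13] and rounded dynamic programming [14] are the classical tools for restricted shortest paths. Kociumaka and Polak [16] give fine-grained reductions from all-pairs shortest paths and min-plus convolution to exact hop-bounded distances. With slack $1+\varepsilon$ in both criteria and constant $\varepsilon$, the best bounds we know of are $m\,n^{o(1)}$ for undirected graphs [5], and $\tilde O(n^2)$ and $\tilde O(mn^{3/5})$ for directed graphs [3]. The potential argument in Section 4 is that of Blackwell's approachability theorem [7].

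### 1.2 Notation and Preliminaries

A graph $G=(V,E,\omega)$ has $n$ nodes, $m\ge n-1$ edges, and non-negative weights. Paths may revisit nodes. Let $\operatorname{dist}^h(u,v)$ be the least weight of a path from $u$ to $v$ with at most $h$ edges, and let $\operatorname{dist}:=\operatorname{dist}^n$. The *ball* $B(v,R)$ is $\{u:\operatorname{dist}(u,v)\le R\}$. The weights are *polynomially bounded* if they are positive and $\omega_{\max}/\omega_{\min}\le\operatorname{poly}n$. Accuracy parameters lie between $1/\operatorname{poly}n$ and $1$. Vectors and matrices of numbers are compared entrywise.

**MBF-like Algorithms.** Following [12], states form a zero-preserving semimodule $(\mathcal M,\oplus,\odot)$ over $(\mathbb R_{\ge0}\cup\{\infty\},\min,+)$. That is, $\oplus$ is associative and commutative with neutral element $\bot$, and

$$0\odot y=y,\qquad \infty\odot y=\bot,\qquad s\odot(y\oplus z)=(s\odot y)\oplus(s\odot z),$$
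$$\min\{s,t\}\odot y=(s\odot y)\oplus(t\odot y),\qquad (s+t)\odot y=s\odot(t\odot y).$$

The filter $r$ selects one representative from each class of a congruence relation on $\mathcal M$. We identify congruent states, so filtering is implicit from now on.

Matrices act by $(Ax)_v=\bigoplus_u a_{vu}\odot x_u$ and are multiplied over the min-plus semiring. The adjacency matrix $A$ has a zero diagonal and satisfies $(A^h)_{vu}=\operatorname{dist}^h(u,v)$.

The axioms give $y\oplus y=y$, so $(\mathcal M,\oplus)$ is a *semilattice*: a commutative, idempotent monoid. In any semilattice, write $y\preceq z$ if $y\oplus z=z$. This is a partial order, read as "$z$ subsumes $y$", and $\oplus$ is its least upper bound. In $\mathcal M$, the two distributive laws yield

$$y\preceq z\ \text{ and }\ s\ge t\quad\Longrightarrow\quad s\odot y\preceq t\odot z.\tag{1.1}$$

For a vector $x$ of states and $U\subseteq V$, we abbreviate $x(U):=\bigoplus_{u\in U}x_u$.

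**Model of Computation.** We measure work and depth on a PRAM with unit-cost arithmetic on weights. A *state operation* is an application of $\oplus$ or $\odot$ followed by the filter, or a test for equality. It counts as one step. For a concrete algorithm, our bounds are to be multiplied by the work and depth of such an operation.

**Probability.** *With high probability (w.h.p.)* means with probability at least $1-n^{-c}$, for a constant $c$ of our choice. Every call of a randomized subroutine uses fresh random bits. Hence polynomially many calls succeed together w.h.p., even if their inputs depend on earlier calls.

**Trees and Covers.** We use the following theorem of [21]. In a connected undirected graph with polynomially bounded integer weights, one can deterministically compute a spanning tree that preserves all distances from a given root up to a factor of $1+\varepsilon$, using $\tilde O_\varepsilon(m)$ work and $\tilde O_\varepsilon(1)$ depth. We need it in additive form.

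**Lemma 1.1.** *Let $G$ be undirected, $s\in V$, and $0<\eta\le R$. One can deterministically compute a tree in $G$, rooted at $s$, that reaches every $v$ with $\operatorname{dist}(s,v)\le R$ by a path of weight at most $\operatorname{dist}(s,v)+\eta$. This takes $\tilde O_{\eta/R}(m)$ work and $\tilde O_{\eta/R}(1)$ depth.*

*Proof.* Delete all edges heavier than $R$. Join $s$ to all its non-neighbors by auxiliary edges of weight $3R$. Round all weights up to positive multiples of $\eta/(2n)$, and apply the cited theorem with accuracy $\eta/(4R)$.

If $\operatorname{dist}(s,v)\le R$, the tree path to $v$ has weight at most
$$\bigl(1+\tfrac{\eta}{4R}\bigr)\bigl(\operatorname{dist}(s,v)+\tfrac\eta2\bigr)\le\operatorname{dist}(s,v)+\eta\le2R.$$
It thus avoids the auxiliary edges, and we discard the subtrees below them. ∎

The second tool is the random-shift clustering of Miller, Peng, and Xu [19], run with approximate distances as in [4, 17].

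**Lemma 1.2.** *Let $G$ be undirected and $\eta>0$. For some $\rho\in\Theta(\eta/\log n)$, one can w.h.p. compute $O(\log n)$ partitions of $V$ into clusters with the following properties. Every cluster has a center within distance $\eta$ of all its nodes, and every ball $B(v,\rho)$ is contained in some cluster. This takes $m\operatorname{polylog}n$ work and $\operatorname{polylog}n$ depth.*

*Proof.* Draw independent exponential variables $\delta_u$, $u\in V$, of mean $8\rho$. For a suitable $\rho\in\Theta(\eta/\log n)$, w.h.p. none exceeds $\eta/2$. Attach a new root to each $u$ by an edge of weight $\eta/2-\delta_u$, and apply Lemma 1.1 with radius $\eta/2$ and error $\rho$. The children of the root are the centers, and their subtrees are the clusters. Every tree path has weight at most $\eta/2+\rho\le\eta$.

Fix $v$. By [19, Lemma 4.4], the two smallest values of $\operatorname{dist}(u,v)-\delta_u$ differ by at most $g$ with probability at most $g/(8\rho)$. So with probability at least $5/8$, they differ by more than $3\rho$. At each node of $B(v,\rho)$, the same minimizer then wins by more than $\rho$, and the tree must reach the node through it. Take $O(\log n)$ independent repetitions. ∎

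## 2 Small States

A black-box filter gives no access to the entries of a state, so we need an algebraic notion of size. Lattice theory provides one. In Sections 2–4, $L$ is an arbitrary semilattice.

### 2.1 Breadth

**Definition 2.1 (Breadth).** A vector $x\in L^V$ has *breadth at most $b$*, where $b\ge1$, if every $U\subseteq V$ has a subset $F$ with $|F|\le b$ and $x(F)=x(U)$.

Recall from [12] that a *distance map* is a vector in $(\mathbb R_{\ge0}\cup\{\infty\})^V$. Distance maps are summed by taking entrywise minima, and $s\odot y$ adds $s$ to each entry of $y$.

**Lemma 2.2.**

1. *If all sums $x(U)$ can be encoded with at most $b$ bits each, then $x$ has breadth at most $b$.*
2. *If states are distance maps, and the filter keeps at most $b$ entries and sets the others to $\infty$, then every vector of states has breadth at most $b$.*
3. *If $x$ has breadth at most $b$, then so does every vector $z$ of the form $z_v=x(U_v)$.*

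*Proof.* (1) Let $F\subseteq U$ be minimal with $x(F)=x(U)$. Suppose that $F',F''\subseteq F$ have the same sum and that $u\in F'\setminus F''$. Then $x_u\preceq x(F'')\preceq x(F\setminus\{u\})$, contradicting minimality. So there are $2^{|F|}$ distinct sums, whereas fewer than $2^{b+1}$ encodings are available.

(2) Let $y$ be the unfiltered sum over $U$. For each finite entry of $r(y)$, put into $F$ a node of $U$ that attains this entry. The unfiltered sum $y'$ over $F$ equals $y'\oplus r(y)$. The latter is congruent to $y'\oplus y=y$.

(3) Given $W\subseteq V$, write $z(W)=x(F)$ with $F\subseteq\bigcup_{v\in W}U_v$ and $|F|\le b$. Choose $W'\subseteq W$ of size at most $b$ whose sets $U_v$ cover $F$. Then $z(W)=x(F)\preceq z(W')\preceq z(W)$. ∎

### 2.2 Sampling

Small breadth means that a random half of the nodes subsumes almost all of them. As in [12], let $V_0:=V$, and obtain $V_{\lambda+1}$ by keeping each node of $V_\lambda$ independently with probability $1/2$. The *level* $\lambda(u)$ is the largest $\lambda$ with $u\in V_\lambda$. Fix $\Lambda\in O(\log n)$ such that $V_{\Lambda+1}=\emptyset$ w.h.p.

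**Lemma 2.3.** *Let $x$ have breadth at most $b$ and be independent of the levels. For some $\kappa\in O(b\log n)$, the following holds w.h.p. for every ball $B$ and every $\lambda\le\Lambda$: at most $\kappa$ nodes $u\in B\cap V_\lambda$ satisfy $x_u\not\preceq x(B\cap V_{\lambda+1})$.*

*Proof.* Fix $B$ and $\lambda$, and condition on $V_\lambda$. For each of the at most $(n+1)^b$ sets $F\subseteq V$ with $|F|\le b$, let
$$W_F:=\{u\in B\cap V_\lambda: x_u\not\preceq x(F)\}.$$
Except with probability $(n+1)^b2^{-\kappa}$, every $W_F$ of size more than $\kappa$ meets $V_{\lambda+1}$.

Now choose $F$ with $x(F)=x(B\cap V_{\lambda+1})$. Then $W_F$ is the set in the statement. It is disjoint from $V_{\lambda+1}$, so it has size at most $\kappa$. A union bound over all levels and the at most $n^2$ distinct balls completes the proof. ∎

## 3 Answering Ball Queries

This section solves the basic task of aggregating over a ball around every node. We also record the paths along which information arrives, because Section 4 has to evaluate other weights on them.

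**Definition 3.1 (Ball Query).** A *ball query* consists of a graph, a vector $x\in L^V$, a radius $R>0$, and an accuracy $\varepsilon$. A *witness* for $v$ is a node $u$ together with a path from $u$ to $v$ of weight at most $(1+\varepsilon)R$. An *answer* lists witnesses for every $v$ such that the set $W_v$ of their nodes satisfies
$$x(B(v,R))\preceq x(W_v).$$
The paths are stored as root paths in a collection of trees.

### 3.1 The Algorithm

Let $G$ be undirected. Sample levels as in Section 2.2 and set

$$\eta:=\frac{\varepsilon R}{5\Lambda+1},\qquad R^*:=R+5\eta\Lambda,\qquad \operatorname{pen}(u):=5\eta(\Lambda-\lambda(u)).$$

The *penalized distance* is $D(u,v):=\operatorname{pen}(u)+\operatorname{dist}(u,v)$. Note that $R^*+\eta=(1+\varepsilon)R$, and that $D(u,v)\le R^*$ for all $u\in B(v,R)$. Compute the clusters of Lemma 1.2 for this $\eta$. We assume that $V_{\Lambda+1}=\emptyset$ and that the conclusions of Lemmas 1.2 and 2.3 hold.

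Every node $v$ keeps a list, initially empty, of *entries* $(u,t)$. Here $t$ is $\operatorname{pen}(u)$ plus the weight of a stored path from $u$ to $v$, so $t\ge D(u,v)$. Define

$$Z_v(t):=\bigoplus\{x_u:(u,t')\text{ is in the list of }v\text{ and }t'\le t\}.$$

The algorithm runs in phases $\lambda=\Lambda,\dots,0$. In phase $\lambda$, the nodes of level exactly $\lambda$ are *active*, and each active $u$ starts with the *region* $U_u:=\{u\}$. The phase performs $\lfloor R^*/\rho\rfloor+1$ rounds of the following steps.

1. **Measure.** Take disjoint copies of the induced graphs $G[U_u]$, one for each active $u$. Join a new root to the node $u$ of the copy $G[U_u]$ by an edge of weight $0$. Apply Lemma 1.1 with radius $R^*$ and error $\eta$. If the tree reaches $w$ in the copy $G[U_u]$, let $t(u,w)$ be $\operatorname{pen}(u)$ plus the weight of the tree path.
2. **Propose.** For each such pair $(u,w)$ and each edge $\{w,w'\}$ of $G$, let $t:=t(u,w)+\omega(w,w')$. If $t\le R^*+\eta$, propose $(u,t)$ to every cluster containing $w'$.
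3. **Decide.** A cluster with center $c$ *rejects* $(u,t)$ if $x_u\preceq Z_c(t-2\eta)$. Otherwise it *accepts*, and all its nodes join $U_u$.

After the last round, measure once more and store the tree. Append $(u,t(u,v))$ to the list of $v$ whenever $t(u,v)\le R^*+\eta$. During phase $\lambda$, the lists thus contain only nodes of level above $\lambda$.

### 3.2 No Information Is Lost

A source either completes its shortest path or is replaced by sources whose penalized distance is no larger.

**Lemma 3.2.** *If $D(u,v)\le R^*$, then $x_u\preceq Z_v(D(u,v)+\eta)$ holds from the end of phase $\lambda(u)$ on.*

*Proof.* Lists only grow, so it suffices to consider the end of that phase. We use downward induction on $\lambda(u)$. Fix a shortest path $\pi$ from $u$ to $v$.

Consider a round at whose start $\pi$ is not contained in $U_u$. Let $w'$ be the first node of $\pi$ outside $U_u$, and let $w$ be its predecessor. The prefix of $\pi$ up to $w$ lies in $G[U_u]$, so $t(u,w)\le D(u,w)+\eta$. The edge $\{w,w'\}$ therefore yields a value
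$$t\le D(u,w')+\eta\le R^*+\eta.$$
Hence $(u,t)$ is proposed to a cluster containing $B(w',\rho)$. Let $c$ be its center.

*Case 1 (in some round, this proposal is rejected).* Then $x_u$ is subsumed by a sum of states $x_{u'}$, where each $u'$ has a higher level than $u$ and satisfies $D(u',c)\le t-2\eta\le D(u,w')-\eta$. For each of them,
$$D(u',v)\le D(u',c)+\eta+\operatorname{dist}(w',v)\le D(u,w')+\operatorname{dist}(w',v)=D(u,v).$$
By induction, $Z_v(D(u,v)+\eta)$ subsumes each such $x_{u'}$, and hence also $x_u$.

*Case 2 (this proposal is always accepted).* In each round, the distance from $u$ to the first node of $\pi$ outside $U_u$ grows by more than $\rho$, as long as there is such a node. The weight of $\pi$ is at most $R^*$, so $U_u$ contains $\pi$ after the last round. The final measurement gives $t(u,v)\le D(u,v)+\eta\le R^*+\eta$, and this entry is appended. ∎

### 3.3 Regions Overlap Little

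The proposals depend on the levels, so Lemma 2.3 cannot be applied to them directly. The penalties let us compare them with balls of $G$ instead.

**Lemma 3.3.** *If $x$ has breadth at most $b$, then in each phase every cluster accepts proposals from $O(b\varepsilon^{-1}\log^2n)$ distinct nodes.*

*Proof.* Suppose the cluster with center $c$ accepts $(u,t)$ in phase $\lambda$. Some node $w'$ of the cluster satisfies $D(u,w')\le t$, so
$$D(u,c)\le t+\eta\le R^*+2\eta.$$
Let $j:=\lceil\operatorname{dist}(u,c)/\eta\rceil$ and $B:=B(c,j\eta)$, so that $u\in B$. Every $u'\in B\cap V_{\lambda+1}$ satisfies
$$D(u',c)\le\bigl(\operatorname{pen}(u)-5\eta\bigr)+\bigl(\operatorname{dist}(u,c)+\eta\bigr)=D(u,c)-4\eta\le t-3\eta\le R^*.$$
Lemma 3.2, applied to the earlier phases, gives $x(B\cap V_{\lambda+1})\preceq Z_c(t-2\eta)$. As the proposal was accepted, $x_u\not\preceq x(B\cap V_{\lambda+1})$.

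By Lemma 2.3, there are at most $\kappa$ such nodes $u$ for each $j$. There are $O(R^*/\eta)=O(\varepsilon^{-1}\log n)$ possible values of $j$. ∎

**Theorem 3.4 (Parallel Ball Queries).** *On an undirected graph, a ball query for a vector of breadth at most $b$ can w.h.p. be answered with $\tilde O_\varepsilon(mb)$ work and $\tilde O_\varepsilon(1)$ depth.*

*Proof.* Use the entries as witnesses. Their paths have weight at most $R^*+\eta=(1+\varepsilon)R$, and by Lemma 3.2 they form an answer.

A node belongs to $O(\log n)$ clusters. By Lemma 3.3, it thus belongs to $O(b\varepsilon^{-1}\log^3n)$ regions per phase. Consequently, the graph in the measuring step, the set of proposals of a round, and the union of all lists have size $\tilde O_\varepsilon(mb)$.

We build the graph and remove duplicates by sorting. At the start of each phase, we sort each list by $t$ and compute its prefix sums under $\oplus$. A decision then takes a binary search and two state operations. Lemma 1.1 is used with $R^*/\eta\in O(\varepsilon^{-1}\log n)$. Each round therefore meets the claimed bounds, and there are $O(\varepsilon^{-1}\log^3n)$ rounds in total. ∎

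### 3.4 Directed Graphs

Clusters serve only to reduce the depth. Without them, the argument needs no symmetry.

**Theorem 3.5 (Sequential Ball Queries).** *On a directed graph, a ball query for a vector of breadth at most $b$ can w.h.p. be answered in $\tilde O_\varepsilon(mb)$ time.*

*Proof.* Keep the levels, penalties, and phases. From each active $u$, run Dijkstra's algorithm with initial key $\operatorname{pen}(u)$, ignoring keys above $R^*$. A node $w$ extracted with key $t$ rejects $u$ if $x_u\preceq Z_w(t)$. Otherwise, we relax the edges leaving $w$, and append $(u,t)$ to its list at the end of the phase.

We claim that $x_u\preceq Z_v(D(u,v))$ holds after phase $\lambda(u)$ whenever $D(u,v)\le R^*$. Fix a shortest path from $u$ to $v$. If none of its nodes rejects $u$, then $v$ receives the entry $(u,D(u,v))$. Otherwise, the first rejecting node $w$ on the path is extracted with key $D(u,w)$. Then $x_u$ is subsumed by the sum of the states of higher-level nodes $u'$ with $D(u',w)\le D(u,w)$. These satisfy $D(u',v)\le D(u,v)$, and the claim follows by downward induction on the level.

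Suppose $w$ does not reject $u$ at key $t$ in phase $\lambda$. Let $j:=\lceil\operatorname{dist}(u,w)/\eta\rceil$ and $B:=B(w,j\eta)$. Every $u'\in B\cap V_{\lambda+1}$ has $D(u',w)\le D(u,w)\le t\le R^*$. By the claim, $x(B\cap V_{\lambda+1})\preceq Z_w(t)$, and thus $x_u\not\preceq x(B\cap V_{\lambda+1})$. Summing the bound of Lemma 2.3 over all $j$ and $\lambda$, each edge is relaxed $\tilde O_\varepsilon(b)$ times. ∎

## 4 Several Budgets

We now give each edge a weight vector $\omega(e)\in\mathbb R_{\ge0}^k$, where $k$ is a constant. By scaling, all budgets equal $1$. With $\mathbf 1$ denoting the all-ones vector, define

$$\mathcal B(v,\alpha):=\{u:\text{some path }\pi\text{ from }u\text{ to }v\text{ has }\omega(\pi)\le\alpha\mathbf 1\}.$$

We reduce aggregation over these sets to ball queries. The reduction is deterministic and applies to both directed and undirected graphs.

### 4.1 The Algorithm

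Set
$$\theta:=1/\lceil20k^2/\varepsilon\rceil,\qquad\gamma:=\theta^4,\qquad\tau:=\theta\gamma,\qquad T:=k/\gamma.$$
Let $P$ be the set of vectors in $[0,2]^k$ whose coordinates are multiples of $\tau$. Let $\lceil\cdot\rceil_\tau$ round each coordinate up to a multiple of $\tau$.

We compute vectors $X_i[p],Y_i[p]\in L^V$ for $p\in P$. Initially, $X_0[0]:=x$ and all other entries are $\bot$. To *add* a state to an entry means to apply $\oplus$. Additions to indices outside $P$ are ignored. Stage $i=1,\dots,T$ has two steps.

1. **Follow a light path.** Consider every index $p\in P$, every multiplier $\mu\in\{\theta,2\theta,\dots,1+\theta\}^k$, and every radius $R\in\{\tau,2\tau,\dots,3\gamma\}$. Answer the ball query for $X_{i-1}[p]$ with edge weights $\langle\mu,\omega(e)\rangle$, radius $R$, and accuracy $\theta$. For each witness $(u,\pi)$ of each node $v$, add $X_{i-1}[p]_u$ to $Y_i[\lceil p+\omega(\pi)\rceil_\tau]_v$.
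2. **Follow at most one edge.** For every $p\in P$ and every edge from $u$ to $v$, add $Y_i[p]_u$ to $X_i[\lceil p+\omega(u,v)\rceil_\tau]_v$. For every $p$ and $v$, also add $Y_i[p]_v$ to $X_i[p]_v$.

The output is
$$y_v:=\bigoplus\{X_T[p]_v:p\in P,\ p\le(1+\varepsilon)\mathbf 1\}.$$

Indices are only ever rounded up, so induction over the steps gives the following.

**Observation 4.1.** *Every entry at node $v$ and index $p$ equals $x(U)$ for a set $U$ of nodes that have a path to $v$ of weight at most $p$.*

### 4.2 Steering along a Path

We have no control over which witnesses a ball query returns, and one state may be split among witnesses with different weight vectors. The next proof chooses a multiplier for which *all* of them remain close to a given path in cost.

**Lemma 4.2.** *If all ball queries are answered correctly, then $x_u\preceq y_v$ for every $u\in\mathcal B(v,1)$.*

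*Proof.* Fix a path from $u$ to $v$ of weight at most $\mathbf 1$, and cut it greedily into blocks. A block consists of the longest remaining prefix whose weight has $\ell_1$-norm at most $\gamma$, called its *light part*, and of the next edge if there is one. Each block that includes such an edge has norm above $\gamma$, while the whole path has norm at most $k$. So there are at most $T$ blocks, and we append empty ones to obtain exactly $T$.

Let $v_i$ be the node reached after $i$ blocks, and let $a_i\le\mathbf 1$ be the weight of these blocks. Call $p\in P$ *good for stage $i$* if
$$\|(p-a_i)_+\|_2^2\le i\varepsilon^2/T,$$
where $(\cdot)_+$ replaces negative coordinates by $0$. We show that for every $p$ that is good for stage $i-1$,
$$X_{i-1}[p]_{v_{i-1}}\preceq\bigoplus\{X_i[p']_{v_i}:p'\text{ is good for stage }i\}.\tag{4.1}$$
This implies the lemma, because $0$ is good for stage $0$ and every index good for stage $T$ is at most $(1+\varepsilon)\mathbf 1$.

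*Choice of the query.* Let $z:=(p-a_{i-1})_+$, so that $\|z\|_2\le\varepsilon$. Let $\nu:=z/\|z\|_2$, or $\nu:=0$ if $z=0$. Choose the multiplier $\mu$ with $\nu_j<\mu_j\le\nu_j+\theta$ for all $j$.

Let the light part of block $i$ have weight $q^*$ and end in $v'$. Since $\langle\mu,q^*\rangle\le2\gamma$, one of the radii satisfies
$$\langle\mu,q^*\rangle<R\le\langle\mu,q^*\rangle+\tau.$$
In the query for $(p,\mu,R)$, the ball around $v'$ contains $v_{i-1}$. Hence the sum of the states of the witnesses of $v'$ subsumes the left-hand side of (4.1). It remains to show that each of these states reaches $v_i$ at a good index.

*Effect of one witness.* Let $q$ be the weight vector of the path of such a witness. Then
$$\langle\mu,q\rangle\le(1+\theta)R\le\langle\mu,q^*\rangle+4\tau\le6\gamma.$$
We have $\langle\nu,q\rangle\le\langle\mu,q\rangle$ and $\langle\mu,q^*\rangle\le\langle\nu,q^*\rangle+\tau$, and all coordinates of $\mu$ are at least $\theta$. Therefore,
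$$\langle\nu,q-q^*\rangle\le5\tau\qquad\text{and}\qquad\|q\|_1\le6\gamma/\theta.$$

In step 2, follow the final edge of the block, or stay at $v'$ if the block has none. The state is sent to $v_i$ at an index $p'$ with
$$p'-a_i=p-a_{i-1}+\delta,\qquad\text{where }\delta:=q-q^*+\xi.$$
Here $0\le\xi\le2\tau\mathbf 1$ accounts for the two roundings. It follows that
$$\langle\nu,\delta\rangle\le7k\tau\qquad\text{and}\qquad\|\delta\|_2\le6\gamma/\theta+\gamma+2k\tau\le9k\gamma/\theta.$$
Since $p-a_{i-1}\le z$ and $\gamma=\theta^4$, we obtain
$$\|(p'-a_i)_+\|_2^2\le\|z+\delta\|_2^2\le\|z\|_2^2+\gamma\,(14k\theta\varepsilon+81k^2\theta^2)\le\|z\|_2^2+\frac{\gamma\varepsilon^2}{k}\le\frac{i\varepsilon^2}{T},$$
where the third inequality uses $\theta\le\varepsilon/(20k^2)$.

In particular, $p'\le2\cdot\mathbf 1$, and the intermediate index is at most $p'$. So neither addition is ignored, and $p'$ is good for stage $i$. ∎

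**Theorem 4.3 (Aggregation under Budgets).** *Let $k$ be a constant, let $\omega\colon E\to\mathbb R^k_{\ge0}$, and let $x\in L^V$ have breadth at most $b$. W.h.p., one can compute states $y_v=x(U_v)$ for all $v\in V$, where the sets $U_v$, which are not output, satisfy*
$$\mathcal B(v,1)\subseteq U_v\subseteq\mathcal B(v,1+\varepsilon).$$
*On undirected graphs, this takes $\tilde O_\varepsilon(mb)$ work and $\tilde O_\varepsilon(1)$ depth. On directed graphs, it takes $\tilde O_\varepsilon(mb)$ time. The exponent of $1/\varepsilon$ depends on $k$.*

*Proof.* By Observation 4.1, $y_v=x(U)$ for some $U\subseteq\mathcal B(v,1+\varepsilon)$. By Lemma 4.2, adding $\mathcal B(v,1)$ to $U$ does not change the sum.

The algorithm makes $T\cdot|P|\cdot(1/\theta+1)^k\cdot3/\theta\in O(\varepsilon^{-6k-5})$ ball queries. By Observation 4.1 and Lemma 2.2(3), each concerns a vector of breadth at most $b$. We answer them using Theorem 3.4 or Theorem 3.5. The weight vectors of all witness paths are obtained by pointer jumping in the stored trees. Additions to a common entry are grouped by sorting and summed in a balanced tree. ∎

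## 5 An Oracle for $h$ Iterations

The outcome of $h$ iterations is a weighted sum of initial states. Grouping the terms by distance turns it into a few unweighted sums, each subject to one budget for weight and one for hops.

**Theorem 5.1 (Oracle).** *Consider an MBF-like algorithm over the min-plus semiring whose initial vector $x$ has breadth at most $b$. Let $G$ have polynomially bounded weights, and let $h\ge1$. W.h.p., one can compute $\tilde Ax$ for a matrix $\tilde A$, which is not output, with*
$$\operatorname{dist}^{\lfloor(1+\varepsilon)h\rfloor}(u,v)\le\tilde a_{vu}\le(1+\varepsilon)\operatorname{dist}^h(u,v)\qquad\text{for all }u,v\in V.$$
*With unit-cost state operations, this takes*

1. *$\tilde O_\varepsilon(mb)$ work and $\tilde O_\varepsilon(1)$ depth if $G$ is undirected, and*
2. *$\tilde O_\varepsilon(mb)$ sequential time if $G$ is directed.*

*Proof.* Let $h':=\lfloor(1+\varepsilon)h\rfloor$ and $R_j:=(1+\varepsilon/3)^j\omega_{\min}$. Choose $J\in O(\varepsilon^{-1}\log n)$ with $R_J\ge n\omega_{\max}$. For each $0\le j\le J$, apply Theorem 4.3 with the weight vectors $(\omega(e)/R_j,\,1/h)$ and accuracy $\varepsilon/3$. This yields states $x(U_{v,j})$ with
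$$\{u:\operatorname{dist}^h(u,v)\le R_j\}\subseteq U_{v,j}\subseteq\{u:\operatorname{dist}^{h'}(u,v)\le R_{j+1}\}.\tag{5.1}$$
At node $v$, output
$$x_v\oplus\bigoplus_{j=0}^JR_{j+1}\odot x(U_{v,j}).$$
By distributivity, this is $(\tilde Ax)_v$, where $\tilde a_{vv}:=0$ and $\tilde a_{vu}:=\min\{R_{j+1}:u\in U_{v,j}\}$ for $u\ne v$, with $\min\emptyset=\infty$.

The second inclusion of (5.1) gives the lower bound on $\tilde a_{vu}$. For the upper bound, we may assume that $u\ne v$ and that $\operatorname{dist}^h(u,v)$ is finite. Then $\operatorname{dist}^h(u,v)$ lies between $R_0$ and $R_J$. For the least $j$ with $R_j\ge\operatorname{dist}^h(u,v)$, the first inclusion gives
$$\tilde a_{vu}\le R_{j+1}\le(1+\varepsilon/3)^2\operatorname{dist}^h(u,v)\le(1+\varepsilon)\operatorname{dist}^h(u,v).$$
The cost is that of $J+1$ applications of Theorem 4.3. ∎

**Remark 5.2.** The slack in the hop limit appears hard to avoid in the parallel bound. Consider a directed graph with layers $0,\dots,h$, in which every edge leads to the next layer. A node of the first layer reaches a node of the last one exactly if the underlying undirected graph joins them by $h$ hops. An exact hop limit would thus solve layered directed reachability with near-linear work and polylogarithmic depth.

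## 6 Restoring the Triangle Inequality

Friedrichs and Lenzen stress that some applications need the subtractive triangle inequality: nearby nodes must have nearby distances to every source. The matrix of Theorem 5.1 need not have this property. Without a hop limit, we can enforce it by calling the oracle repeatedly with slowly increasing weights. The scaling scheme is that of [22].

**Theorem 6.1.** *Let $G$ be connected and undirected, with polynomially bounded weights. Consider an MBF-like algorithm over the min-plus semiring in which every vector of states has breadth at most $b$. W.h.p., using $\tilde O_\varepsilon(mb)$ work and $\tilde O_\varepsilon(1)$ depth, one can compute $y=\tilde Ax$ for a matrix $\tilde A$ such that, for all $u,v,w\in V$,*
$$\operatorname{dist}(u,v)\le\tilde a_{vu}\le(1+\varepsilon)\operatorname{dist}(u,v)\qquad\text{and}\qquad|\tilde a_{vu}-\tilde a_{wu}|\le(1+\varepsilon)\operatorname{dist}(v,w).$$
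*Moreover, $y$ is an exact fixpoint of the algorithm for the weights $(1+\varepsilon)\omega$.*

*Proof.* Write $d:=\operatorname{dist}$ and $R_i:=n\omega_{\max}2^{-i}$. Let $I\in O(\log n)$ be minimal with $R_I<\omega_{\min}$. Set $\sigma:=\varepsilon/I$ and $\alpha_i:=1+i\sigma$, so that $\alpha_i\le2$ for $i\le I$.

Start from $y^{(0)}:=x$. For $i=0,\dots,I-1$, apply Theorem 5.1 to $y^{(i)}$ with weights $\alpha_i\omega$, hop limit $n$, and accuracy $\sigma/4$. This gives
$$y^{(i+1)}=\tilde A_i\,y^{(i)},\qquad\text{where }\alpha_id\le\tilde A_i\le(1+\sigma/4)\alpha_id.$$
We prove by induction that
$$(\alpha_id(v,w))\odot y^{(i)}_w\preceq y^{(i)}_v\qquad\text{whenever }d(v,w)>R_i.\tag{6.1}$$
For $i=0$, this is vacuous. Assume it for $i$. We first claim that, for all $u$ and $v$,
$$(\alpha_id(v,u)+\sigma R_{i+1})\odot y^{(i)}_u\preceq y^{(i+1)}_v.\tag{6.2}$$
If $d(v,u)\le R_i$, then $(\tilde A_i)_{vu}\le\alpha_id(v,u)+\sigma R_{i+1}$, and (1.1) applies. Otherwise, use (6.1) together with $y_v^{(i)}\preceq y_v^{(i+1)}$, which holds because $\tilde A_i$ has a zero diagonal.

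Now let $d(v,w)>R_{i+1}$. For every $u$, the triangle inequality gives
$$\alpha_{i+1}d(v,w)+(\tilde A_i)_{wu}\ge\alpha_id(v,u)+\sigma R_{i+1}.$$
By (6.2), $y_v^{(i+1)}$ thus subsumes every term of $(\alpha_{i+1}d(v,w))\odot y_w^{(i+1)}$. This completes the induction.

Let $y:=y^{(I)}$, and let $Q$ be the matrix $(1+\varepsilon)d$. For $i=I$, statement (6.1) covers all pairs $v\ne w$, so $Qy=y$. This is the fixpoint property. It also shows that $y=\tilde Ax$ for
$$\tilde A:=Q\tilde A_{I-1}\cdots\tilde A_0.$$
All factors are at least $d$ and have zero diagonals, so $d\le\tilde A\le Q$. The leftmost factor is a metric, so $\tilde a_{vu}\le Q_{vw}+\tilde a_{wu}$ for all $u,v,w$. ∎

## 7 Applications

To apply our results, one only has to bound the breadth and the cost of a state operation. The three examples below concern undirected graphs with polynomially bounded weights. They succeed w.h.p. and have depth $\tilde O_\varepsilon(1)$.

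**Example 7.1 (Source Detection).** Each node seeks its $\ell$ closest sources with respect to $h$-hop distances. The filter of [12] retains $\ell$ entries, so the breadth is at most $\ell$, and a state operation amounts to sorting $2\ell$ entries. Theorem 5.1 returns the $\ell$ closest sources with respect to $\tilde A$ using $\tilde O_\varepsilon(m\ell^2)$ work, for every $h$.

**Example 7.2 (Least-Element Lists).** The nodes are ordered, and each initially holds only itself, at distance $0$. The filter discards an entry if a smaller node is at least as close. A sum of initial states is filtered down to its smallest node, so the initial vector has breadth $1$. The states in the proof of Theorem 5.1 have $O(\varepsilon^{-1}\log n)$ entries. We obtain hop-limited least-element lists with respect to $\tilde A$ using $\tilde O_\varepsilon(m)$ work. The order need not be random.

**Example 7.3 (Coded Storage).** Each node stores a linear combination of $b$ data blocks, given by a vector in $\mathbb F_2^b$. Each node asks for the least radius within which the stored vectors span the whole space. Subspaces form a semilattice under addition, and the breadth is at most $b$. State operations reduce to rank computations, which take $\operatorname{poly}b$ work and $\operatorname{polylog}b$ depth [20]. Applying Theorem 3.4 to geometrically increasing radii approximates all these radii within a factor of $1+\varepsilon$, using $\tilde O_\varepsilon(m\operatorname{poly}b)$ work.

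For states consisting of a single bit, Section 3 is not needed and no randomness is involved.

**Corollary 7.4 (Multi-Constrained Paths).** *Let the edges carry a constant number $k$ of non-negative weights. Let a source $s$ and $k$ positive budgets be given. One can deterministically compute a set of nodes that contains every node reachable from $s$ within the budgets, and only nodes reachable from $s$ within $1+\varepsilon$ times the budgets. This takes*

1. *$O(\varepsilon^{-6k-5}(m+n\log n))$ time on directed graphs, and*
2. *$\tilde O_\varepsilon(m)$ work and $\tilde O_\varepsilon(1)$ depth on undirected graphs.*

*Proof.* Run the algorithm of Section 4 with $L=(\{0,1\},\vee)$ and $x$ the indicator vector of $s$. To answer a ball query, attach a new root to all nodes of state $1$ by edges of weight $0$. Compute a tree from this root, using Dijkstra's algorithm or Lemma 1.1 with radius $R$ and error $\theta R$. Every node reached with weight at most $(1+\theta)R$ takes its tree path as its only witness. Correctness follows from Observation 4.1 and Lemma 4.2, and there are $O(\varepsilon^{-6k-5})$ queries. ∎

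In the restricted shortest path problem, one minimizes length subject to a budget on delay. If lengths are polynomially bounded, we apply Corollary 7.4 with accuracy $\varepsilon/3$ to the length budgets $R_j$ from the proof of Theorem 5.1. For all targets at once, this gives a $(1+\varepsilon,1+\varepsilon)$-approximation in $\tilde O_\varepsilon(m)$ time, compared with the bounds of [3, 5] quoted in Section 1.1.

## 8 Conclusion

For MBF-like algorithms over the min-plus semiring, small states suffice to replace any number of iterations by $\operatorname{poly}(\varepsilon^{-1}\log n)$ ordinary shortest-path computations on graphs of size $\tilde O_\varepsilon(mb)$. This holds on undirected graphs with polynomially bounded weights, with slack $1+\varepsilon$ in distances and hops. On directed graphs, the work bound carries over sequentially.

The exponents of $\log n$ and $1/\varepsilon$ are large, and we have not tried to optimize them. Two questions seem more fundamental. The first is whether Theorem 3.4 can be derandomized for a black-box filter. The second is whether near-linear work and polylogarithmic depth can be achieved while answering all queries exactly on a single $(1+\varepsilon)$-approximate metric, as the oracle of [12] does.
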